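# A SHARP THRESHOLD FOR SYMMETRIZED IMPORTANCE SAMPLING WITH LOG-CONCAVE TARGETS AND SPHERICAL TRIAL DENSITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Kong, McCullagh, Meng and Nicolae (2006) proved that, with independent draws, averaging over a larger finite symmetry group never increases the variance of importance sampling. We determine how much can be gained in this way, up to a factor $e^{o(d)}$, when the target is a log-concave density on $\mathbb R^d$, the trial density is spherically symmetric, and the group is orthogonal. Let $D$ be the Kullback–Leibler divergence of the target from the normal distribution with the same mean and covariance. We first show that, for every such group $\mathcal G$ and every affine warping of the target, the estimator based on $n$ draws fails if $n|\mathcal G|\le e^{D-\varepsilon d}$. We then construct groups of every exponential order that attain this bound for a standardized target and a suitable trial density. They permute blocks of coordinates in a random basis. Once their order exceeds $e^{D+\varepsilon d}$, the averaged target is asymptotically equal in total variation to its average over the whole orthogonal group. As a byproduct, the unordered coordinates of a standardized log-concave vector in a random basis are asymptotically indistinguishable from those of a spherically symmetric vector, even when the basis is known.

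*Key words and phrases.* Finite groups; Importance sampling; Log-concave densities; Normalizing constants; Relative entropy; Second moment method; Warp transformations.

## 1. Introduction and overview

1.1. **The need for finite groups.** Suppose that we can evaluate $q=cp$, where $p$ is a probability density on $\mathbb R^d$, and wish to estimate $c$. For a compact subgroup $\mathcal G$ of the orthogonal group $O(d)$, write $p^{\mathcal G}(x)=\operatorname{ave}_{g\in\mathcal G}p(gx)$, and write $p^O$ when $\mathcal G=O(d)$. Let $x_1,\dots,x_n$ be independent draws from a spherically symmetric trial density $p_1$. The likelihood theory of Kong et al. (2003) leads to the symmetrized estimator

$$
\hat c=\frac1n\sum_{i=1}^n\frac{q^{\mathcal G}(x_i)}{p_1(x_i)}=\frac cn\sum_{i=1}^nW(x_i),\qquad W=\frac{p^{\mathcal G}}{p_1}. \tag{1.1}
$$

Theorem 2.1 of Kong et al. (2006) states that enlarging a finite $\mathcal G$ cannot increase the variance. Those authors observe that $O(d)$ itself would leave only a one-dimensional problem, if the average could be computed. As feasible substitutes they propose groups of sign changes, of order up to $2^d$. They also discuss an example of Meng and Schilling (2002) in which centering, scaling and reflection made skewed targets nearly normal.

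Their theorem orders nested groups but does not measure the gain. This leaves two questions. How many draws can a group of a given order replace? And can a finite group do all the work of $O(d)$?

We answer both for log-concave targets in high dimensions. If $p$ has covariance $\Sigma$ and entropy $h=-\int p\log p$, put

$$
D=D(p)=\tfrac12\log\det(2\pi e\,\Sigma)-h .
$$

This divergence is unchanged by invertible affine maps. The threshold for (1.1) turns out to be

$$
n\,|\mathcal G|=e^{D+o(d)}. \tag{1.2}
$$

Section 2 shows that no finite orthogonal group beats (1.2). Section 3 contains the main result, that block permutations in a random basis attain it. Section 4 and the Appendix give the proof.

1.2. **A review of related results.** Without a group, the logarithm of the required sample size is governed by the divergence of the target from the trial density (Chatterjee and Diaconis, 2018). Our lower bound uses their truncation argument. Choi and Wang (2025) apply their result to the choice of a group-invariant trial distribution.

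The difficulty lies in attaining the bound. Averaging over $e^{D+\varepsilon d}$ *independent* random rotations works, by the soft covering argument of information theory (Han and Verdú, 1993). Such rotations do not form a group, and for $d\ge3$ the finite subgroups of $O(d)$ do not become dense (Turing, 1938).

The closest result we know for a single finite group is due to Klartag (2004). Averaging over the sign changes in a random basis reduces the expected $L^2$ norm of a centered function on the sphere by a factor $O(d^{-1/2})$. We take the idea of a random basis from that work, but here the norm to be reduced can be exponential in $d$. Klartag (2007) proves approximate spherical symmetry in total variation for typical low-dimensional marginals of a log-concave density. Our statement concerns the density in all $d$ dimensions.

Permutation averages of *product* measures have been studied by Elimelech and Huleihel (2023) and Han and Niles-Weed (2024), and blocks of logarithmic length are the critical scale in Gaussian database alignment (Dai et al., 2019). A log-concave density in a random basis generally has no product structure.

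1.3. **Facts about log-concave densities.** A density is *isotropic* if it has mean zero and identity covariance. All limits are as $d\to\infty$. They are uniform over the targets, trial densities and groups allowed in each statement, with parameters such as $\varepsilon$ fixed. The letter $C$ denotes constants independent of $d$ and $p$.

Let $X\sim p$ be isotropic and log-concave. Its projection $X_E$ on a subspace $E$ is then isotropic and log-concave, with density $p_E$. We use the following known results.

* **(F1)** For a unit vector $v$, the variable $\xi=\langle v,X\rangle$ has density at most 1, $P(\xi>0)\ge1/e$, and $P(|\xi|\ge t)\le e^{1-t}$ (Lovász and Vempala, 2007).
* **(F2)** We have $\sup p\le e^dp(0)$ (Fradelizi, 1997). Also $\sup p\le e^{d-h}$, $\operatorname{Var}\log p(X)\le d$, and $P\{\log p(X)\ge-h+t\}\le e^{-t^2/(2d)}$ for $t>0$ (Fradelizi et al., 2016).
* **(F3)** Every 1-Lipschitz function of $X$ has variance at most $C\log d$ (Klartag, 2023). In particular, $|X|/\sqrt d\to1$ in probability.
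* **(F4)** If $Z$ is an independent standard normal vector, then $\mathrm E\operatorname{tr}\{\operatorname{cov}(X\mid\sqrt sX+Z)^2\}\le Cd$ for all $s>0$ (Guan, 2024; see also Klartag and Lehec, 2025). Moreover, $D\le C_0d$ for an absolute constant $C_0$, by the slicing theorem of Klartag and Lehec (2025).

Let $\psi$ be the density of $|X|$. For $0<s\le1$,

$$
p(sx)\ge s^dp(x),\qquad r\psi(r)\le2d. \tag{1.3}
$$

The first inequality follows from $p(sx)\ge p(x)^sp(0)^{1-s}\ge e^{-d(1-s)}p(x)$. It gives $\psi(sr)\ge s^{2d-1}\psi(r)$, and integration over $s$ gives the second.

We write $\omega_\ell$ for the area of the unit sphere in $\mathbb R^\ell$. By Stirling's formula, $\omega_\ell\,\ell^{(\ell-1)/2}$ lies between two constant multiples of $(2\pi e)^{\ell/2}$.

## 2. A lower bound for all finite orthogonal groups

2.1. **A regularity property.** The following lemma converts bounds on probabilities into bounds on densities.

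**Lemma 2.1.** *Let $p$ be isotropic and log-concave, and let $K$ be a convex set of probability at least $0.9$ on which $p\ge e^{-h-d}$. Put $p_K=p1_K$ and $\theta=1-1/d$. Then*

$$
p_K(\theta x+y)\ge e^{-2}p_K(x)\qquad\text{for all }x\text{ and all }|y|<1/(4d).
$$

*Proof.* If $K$ omitted a point of norm less than $1/4$, it would lie in a half-space $\{\langle v,x\rangle\le1/4\}$. By (F1), this half-space has probability at most $1-1/e+1/4<0.9$. Hence $z=d\cdot y$ belongs to $K$, and $p(z)\ge e^{-2d}\sup p$ by (F2). For $x\in K$, the point $\theta x+(1-\theta)z$ lies in $K$ and has density at least $p(x)^\theta p(z)^{1/d}\ge e^{-2}p(x)$. □

2.2. **The bound.** The target in the next theorem need not be isotropic. Since $D$ is affine invariant, the theorem covers every affine warping. The group and the trial density may depend on the target.

**Theorem 2.2.** *Fix $\varepsilon>0$. Let $p$ be a log-concave density, $p_1$ a spherically symmetric density, and $\mathcal G$ a finite subgroup of $O(d)$. If $n|\mathcal G|\le e^{D-\varepsilon d}$, then $\hat c/c\to0$ in probability and $\|p^{\mathcal G}-p_1\|_1\to2$.*

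*Proof.* After a rotation and a dilation of the whole problem, $Y\sim p$ has coordinates $Y_i=\sqrt{\lambda_i}X_i+b_i$. Here $X$ is isotropic and log-concave, $\lambda_1\ge\dots\ge\lambda_d$, and $\prod\lambda_i=1$. Put

$$
B=\{p_1>(2\pi e)^{-d/2}e^{\varepsilon d/4}\},\qquad r_0=e^{-\varepsilon/8}\sqrt d .
$$

We claim that $P(Y\in B)\to0$.

First we show that $P(|Y|\le r_0)\to0$. If $\lambda_1>d^2$, this follows from (F1) applied to $X_1$. Otherwise let $\lambda_i'=\min(\lambda_i,\sqrt d)$. If at least $\sqrt d$ of the $\lambda_i$ are truncated, then $\sum\lambda_i'\ge d$. If fewer are truncated, then $\prod\lambda_i'\ge d^{-2\sqrt d}$, so $\sum\lambda_i'\ge(1-o(1))d$. The variable $(\sum_i\lambda_i'Y_i^2/\lambda_i)^{1/2}$ is at most $|Y|$ and has second moment at least $\sum\lambda_i'$. Its variance is $O(\sqrt d\log d)$ by (F3), and Chebyshev's inequality applies.

Next, $B$ is spherically symmetric, with volume at most $(2\pi e)^{d/2}e^{-\varepsilon d/4}$. Let $\mu$ be the Lebesgue measure of $\{|y|^2:y\in B,\ |y|>r_0\}$. The volume of $B$ is at least $\omega_dr_0^{d-2}\mu/2$, so $\mu\le C\sqrt d\,e^{-\varepsilon d/8}$. Every line parallel to the first axis meets $B\cap\{|y|>r_0\}$ in length at most $2\sqrt\mu$. This remains true in the coordinates of $X$, because $\lambda_1\ge1$.

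Let $\tilde p$ be the density of $X$ and let $K=\{\tilde p\ge e^{-h-d}\}$, which has probability at least $1-1/d$. Lemma 2.1 gives

$$
\sup_{x_1}\tilde p_K(x_1,x')\le2e^2d\int\tilde p(u,\theta x')\,du .
$$

The right side has integral at most $Cd$ over $x'$. Therefore $P(Y\in B,|Y|>r_0)\le1/d+Cd\sqrt\mu\to0$, which proves the claim.

By (F2), $p(Y)\ge e^{-h-\varepsilon d/4}$ with probability tending to one. Together with the claim and $p^{\mathcal G}\ge p/|\mathcal G|$, this gives $P\{W(Y)<\lambda\}\to0$ for $\lambda=ne^{\varepsilon d/2}$. Since $W$ is $\mathcal G$-invariant, the terms of $\hat c/c$ with $W(x_i)<\lambda$ have total expectation $P\{W(Y)<\lambda\}$. The probability that there is any other term is at most $n/\lambda\to0$. Finally, the set $\{W\ge\lambda\}$ has mass tending to one under $p^{\mathcal G}$ and to zero under $p_1$. □

## 3. Groups that attain the bound

3.1. **Permuting blocks in a random basis.** Fix $R>0$ and put

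$$
j=\lceil(\log d)/R\rceil,\qquad k=\lfloor d/j\rfloor .
$$

Divide the first $jk$ coordinates into $k$ blocks of length $j$. Let $\mathcal H_R$ be the group of $k!$ matrices that permute the blocks and fix the remaining coordinates. For $U$ uniformly distributed on $O(d)$, define

$$
\mathcal G_R=U^\top\mathcal H_RU,\qquad\text{so that}\quad\log|\mathcal G_R|=(R+o(1))d .
$$

The matrix $U$ is drawn once, independently of everything else. Probabilities and expectations below include this draw.

**Theorem 3.1.** *Fix $R,\varepsilon>0$. Let $p$ be isotropic and log-concave, let $X\sim p$, and put $L=p^{\mathcal G_R}/p^O$.*

*(a) $P\{\log L(X)>(D-Rd)_++\varepsilon d\}\to0$.*

*(b) If $D\le(R-\varepsilon)d$, then $\mathrm E\|p^{\mathcal G_R}-p^O\|_1\to0$.*

The theorem is proved in the Appendix. Since $D/d$ is bounded, we may choose $R$ from a finite grid of small mesh. Theorems 2.2 and 3.1 then show that, for any fixed tolerance in $(0,2)$, the smallest finite orthogonal group bringing $\|p^{\mathcal G}-p^O\|_1$ below that tolerance has order $e^{D+o(d)}$.

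3.2. **Trading draws for group elements.** The threshold (1.2) is attained however the product is divided between $n$ and $|\mathcal G|$ on the exponential scale.

**Corollary 3.2.** *Fix $R,\varepsilon>0$, let $p$ be isotropic and log-concave, and use $\mathcal G_R$ in (1.1). If $n|\mathcal G_R|\ge e^{D+\varepsilon d}$, then $\mathrm E|\hat c/c-1|\to0$ in each of the following cases:*

*(i) $p_1=p^O$, where $n=1$ is allowed;*

*(ii) $p_1$ is the standard multivariate $t$ density with fixed degrees of freedom, and $n/d\to\infty$.*

*Proof.* Truncating the weights at $\lambda$ gives

$$
\mathrm E|\hat c/c-1|\le\sqrt{\lambda/n}+2P\{W(X)>\lambda\}. \tag{3.1}
$$

In both cases $p^O(X)/p_1(X)\le Cd$ with probability tending to one. For (ii) this follows from (1.3) and (F3), because the radial density of the $t$ distribution is of order $d^{-1/2}$ at radii $(1+o(1))\sqrt d$. On this event, $W(X)\le Cd\,L(X)$.

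If $D>(R-\varepsilon/4)d$, then $\log n\ge(D-Rd)_++\varepsilon d/2$ for large $d$. Apply Theorem 3.1(a) with $\varepsilon/4$, and (3.1) with $\lambda=Cd\,ne^{-\varepsilon d/4}$.

Otherwise Theorem 3.1(b) applies. In case (i), $\mathrm E|\hat c/c-1|\le\mathrm E\|p^{\mathcal G_R}-p^O\|_1\to0$. In case (ii), $P\{L(X)>2\}\to0$, and we take $\lambda=2Cd$ in (3.1). □

**Corollary 3.3.** *Let $\mathcal H$ be a finite orthogonal group containing $\mathcal H_{C_0+1}$, and let $\mathcal G=U^\top\mathcal HU$. Then $\mathrm E\|p^{\mathcal G}-p^O\|_1\to0$, uniformly over all isotropic log-concave $p$.*

*Proof.* Use (F4) and Theorem 3.1(b). Further averaging fixes $p^O$ and contracts the $L^1$ norm. □

In particular, $\mathcal H$ may be the group of all permutation matrices. For most bases $U$, the ordered values of all $d$ coordinates of $UX$ therefore have nearly the same law as those of a spherically symmetric vector with the radial distribution of $X$.

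3.3. **Practical implications.** The estimator (1.1) requires $n|\mathcal G|$ evaluations of $q$. In the present setting, and on the exponential scale, an evaluation at a transformed point can be worth as much as a fresh draw, but never more. Symmetrization can remove almost all of the simulation, while the exponent of the number of evaluations stays the same. Theorem 2.2 also limits the near-normality seen after warping. When $D$ is proportional to $d$, no affine map followed by an orthogonal group of subexponential order can produce it.

For targets with independent coordinates, the threshold is explicit.

| Coordinate distribution | $D/d$ | Threshold for $n\lvert\mathcal G\rvert$ |
|---|---|---|
| Double exponential | $\frac12\log(\pi/e)$ | $(1.075\ldots)^{d+o(d)}$ |
| Uniform | $\frac12\log(\pi e/6)$ | $(1.193\ldots)^{d+o(d)}$ |
| Exponential | $\frac12\log(2\pi/e)$ | $(1.520\ldots)^{d+o(d)}$ |

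The choice of basis matters. The first two targets, once centered, are invariant under all signed permutations of the original coordinates. Averaging over those $2^dd!$ matrices therefore achieves nothing.

A recent preprint (OpenAI, 2026) states that $h\ge d$ for every isotropic log-concave density, so that the last row is the worst case. Granting that result, which is used nowhere else in this paper, any $R>\frac12\log(2\pi/e)$ can replace $C_0+1$ in Corollary 3.3. A group exponentially smaller than the group of $2^d$ sign changes then suffices for every isotropic log-concave target.

## 4. The target and the orbits

To prove Theorem 3.1, we estimate the average of $p$ over the orbit of a typical point $X$. Orbit points nearly orthogonal to $X$ will supply $p^O(X)$. The others are controlled in one of two ways, according to whether the permutation fixes few or many blocks. Throughout this section, $X\sim p$ is isotropic and log-concave.

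4.1. **Three properties of the target.** Fact (F1) bounds the probability of a half-space at distance $\tau\sqrt d$ only by $e^{1-\tau\sqrt d}$. A single truncation makes it exponentially small in $d$, in all directions at once.

**Lemma 4.1.** *For $\tau,\eta\in(0,1)$ there is $c_1\in(0,1]$ such that, for large $d$, some convex set $T$ satisfies $P(X\in T)\ge1-\eta$ and*

$$
P\{X\in T,\ |\langle v,X\rangle|\ge\tau\sqrt d\}\le2e^{-c_1d}\quad\text{for every unit vector }v .
$$

*Proof.* Start with $T=\mathbb R^d$. As long as some half-space $\{\langle v,x\rangle\ge\tau\sqrt d\}$ meets $T$ in probability greater than $e^{-c_1d}$, remove it from $T$. The process stops after finitely many steps, and it remains to bound the mass removed.

Let $N$ be the step at which $X$ is removed, with $N=0$ if it is never removed. The entropy of $N$ is at most $c_1d+1$, and

$$
M:=\mathrm E|\mathrm E(X\mid N)|^2\ge\tau^2d\,P(N\ne0).
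$$

Put $Y_s=\sqrt sX+Z$. The minimum mean squared error for estimating $X$ from $Y_s$ has derivative $-\mathrm E\operatorname{tr}\{\operatorname{cov}(X\mid Y_s)^2\}$, so by (F4) it is at least $(1-Cs)d$. When $N$ is also observed, the error is at most $d-M$. The derivative of mutual information in $s$ is half this error (Guo et al., 2005). Hence

$$
c_1d+1\ge I(N;Y_s)=I(X;Y_s)-I(X;Y_s\mid N)\ge\tfrac12\bigl(Ms-Cds^2/2\bigr).
$$

Taking $s=M/(Cd)$ gives $P(N\ne0)^2\le4C(c_1+1/d)/\tau^4$. This is at most $\eta^2$ for small $c_1$ and large $d$. □

The next lemma says that a random subspace is very unlikely to carry more than its proportional share of $D$.

**Lemma 4.2.** *Fix $\delta>0$, and let $E$ be a uniformly random subspace of dimension $m\ge1$, independent of $X$. Except with probability exponentially small in $d$, uniformly in $m$,*

$$
p_E(\theta X_E)\le(2\pi e)^{-m/2}\exp\{(m/d)D+2\delta d\}. \tag{4.1}
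$$

*Proof.* Let $\Pi_E$ be the orthogonal projection on $E$. For any distribution of $E$,

$$
\mathrm E\,D(p_E)\le\|\mathrm E\,\Pi_E\|_{\rm op}\,D . \tag{4.2}
$$

This is an entropy form of the Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009), and we recall the argument. Let $X_s$ be the Ornstein–Uhlenbeck process started at $X$, and let $\xi_s$ be its score relative to the standard normal law. Then $D=\int_0^\infty\mathrm E|\xi_s|^2ds$. The relative score of $\Pi_EX_s$ is $\mathrm E(\Pi_E\xi_s\mid\Pi_EX_s)$, so Jensen's inequality gives (4.2).

Let $\mathcal B$ be the event $D(p_E)>(m/d)D+\delta d$, and suppose that it has probability $\beta>0$. By concentration on the sphere, there is $c_2>0$ depending only on $\delta$ such that every unit vector $v$ satisfies

$$
\mathrm E\bigl(|\Pi_Ev|^2\mid\mathcal B\bigr)\le\frac md+\frac{\delta}{2C_0}+\frac{2e^{-c_2d}}\beta .
$$

Apply (4.2) conditionally on $\mathcal B$ and use $D\le C_0d$. This gives $\beta\le4C_0\delta^{-1}e^{-c_2d}$.

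For fixed $E$, (1.3) shows that the density of $\theta X_E$ is at most $\theta^{-2m}p_E\le16p_E$. The entropy of $p_E$ is $\frac m2\log(2\pi e)-D(p_E)$. Thus, outside $\mathcal B$, (F2) shows that (4.1) fails with conditional probability at most $16e^{-\delta^2d/2}$. □

**Lemma 4.3.** *Let $K$ be as in Lemma 2.1. Let $E$ be a subspace of codimension $\ell\ge3$, and let $v\in E^\perp$ be a unit vector. For $z\in E$, $a\in\mathbb R$ and $b>0$, define the $(\ell-2)$-dimensional sphere*

$$
\mathcal S(z,a,b)=\{z+av+bw:\ |w|=1,\ w\perp E,\ w\perp v\}.
$$

*Then, with surface measure on the left,*

$$
\int_{\mathcal S(z,a,b)}p_K\le Cd^2\int_{\{y\in E^\perp:\,|\langle v,y\rangle|\ge|a|/2\}}p_K(\theta z+y)\,dy .
$$

*Proof.* We may assume that $a\ge0$. Let $(a',b')$ range over the square $(\theta a,\theta b)+[0,1/(6d)]^2$. By Lemma 2.1, the integral of $p_K$ over $\mathcal S(\theta z,a',b')$ is at least $e^{-2}\theta^{\ell-2}\ge e^{-3}$ times the left side. Integrate over the square. □

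4.2. **Two properties of the orbits.** Let $Z$ be standard normal in $\mathbb R^d$. For $\sigma\in\mathcal H_R$, put $t_\sigma=\langle Z,\sigma Z\rangle/|Z|^2$. The cosine between two independent uniform directions has density

$$
\nu(t)=\{1+O(1/d)\}\sqrt{d/(2\pi)}\,(1-t^2)^{(d-3)/2},
$$

whose exponential rate is $J(t)=-\frac12\log(1-t^2)$. We compare $t_\sigma$ with this cosine, first near zero and then on the exponential scale.

**Lemma 4.4.** *Let $\sigma$ be uniform on $\mathcal H_R$. On $|t|\le1/4$, the law of $t_\sigma$ has a density bounded by*

$$
(1+C|t|+C/d)\exp\{3(e^{2j|t|}-1)\}\,\nu(t).
$$

*Proof.* The identity contributes no mass to this interval. Fix $t$ and any other $\sigma$, and let $A=(\sigma+\sigma^\top)/2$ have eigenvalues $a_i$. We use the tilting that Daniels (1956) applied to serial correlations. Put

$$
Q=(I-t\sigma)^\top(I-t\sigma)/(1-t^2).
$$

The direction $u$ of a $N(0,Q^{-1})$ vector has density $(\det Q)^{1/2}(u^\top Qu)^{-d/2}$ relative to the uniform law. The form $u^\top Qu$ depends only on $u^\top Au$, and equals one when $u^\top Au=t$. So the density of $t_\sigma$ at $t$ is

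$$
\frac{(1-t^2)^{d/2}}{\det(I-t\sigma)}\,\kappa, \tag{4.3}
$$

where $\kappa$ is the density at $t$ of $u^\top Au$ under the tilted law.

The eigenvalues of $Q^{-1}$ are $v_i=(1-t^2)/(1-2ta_i+t^2)$. They lie in $[3/5,5/3]$ and equal $1+O(|t|)$. Put $\lambda_i=(a_i-t)v_i$, so that $|\lambda_i|\le3$, and let $V=\sum\lambda_i^2$. With $\xi_i$ independent standard normal variables, the inversion formula for a ratio (Geary, 1944) gives

$$
\kappa=\frac1{2\pi}\int\mathrm E\Bigl[\sum_lv_l\xi_l^2\,e^{\mathrm is\sum_i\lambda_i\xi_i^2}\Bigr]ds
\le\frac{\sum_l v_l}{2\pi}\int\prod_i(1+4\lambda_i^2s^2)^{-1/4}ds .
$$

By concavity of the logarithm, the product is at most $(1+36s^2)^{-V/36}$. Since $\sigma$ is a permutation matrix, $\sum a_i^2=(d+\operatorname{tr}\sigma^2)/2\ge d/2$. Therefore $\sqrt V\ge(\min v_i)(1-\sqrt2|t|)\sqrt{d/2}$. The last integral is thus at most $\{1+O(1/d)\}\sqrt{\pi/V}$, and

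$$
\kappa\le(1+C|t|+C/d)\sqrt{d/(2\pi)} .
$$

It remains to average the reciprocal determinant in (4.3), by the cycle calculation familiar from correlated databases (Elimelech and Huleihel, 2023). Let $n_l$ count the cycles of length $l$ in the permutation of blocks, and put $b_l=(1-|t|^l)^{-j}-1$. Allowing for the fewer than $j$ leftover coordinates,

$$
\det(I-t\sigma)^{-1}\le(1+b_1)\prod_l(1+b_l)^{n_l}.
$$

For a uniform permutation, $\mathrm E\prod_l\binom{n_l}{m_l}\le\prod_l(l^{m_l}m_l!)^{-1}$. Expanding the product therefore bounds the mean of the right side by $\exp(b_1+\sum_lb_l/l)$. Convexity gives $b_l\le|t|^{l-1}b_1$, and $b_1\le e^{2j|t|}-1$. The lemma follows. □

For large cosines we use bounds that hold for typical $Z$, since the expectation is inflated by rare values. For a set $S$ of blocks, let $Z_S$ be the corresponding subvector, of dimension $\ell=j|S|$. Let $\mathcal H(S)$ consist of the permutations that move exactly the blocks in $S$. For these, put $t_{\sigma,S}=\langle Z_S,(\sigma Z)_S\rangle/|Z_S|^2$.

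**Lemma 4.5.** *Fix $t_1,\alpha,\delta\in(0,1)$, and let $J_1(t)=J(\min(|t|,t_1))$. With probability tending to one, the following hold simultaneously for all nonempty $S$:*

$$
(|Z_S|^2/\ell)^{\ell/2-1}\ge e^{-o(d)}, \tag{4.4}
$$

$$
\sum_{\sigma\in\mathcal H(S)}e^{\ell J_1(t_{\sigma,S})}\le k^{|S|}e^{\delta d}, \tag{4.5}
$$

$$
\sum_{\sigma\text{ fixing at most }\alpha k\text{ blocks}}e^{dJ_1(t_\sigma)}\le k^k\exp\{\alpha(J(t_1)+1)d+\delta d\}. \tag{4.6}
$$

*Proof.* Let $Z_1,\dots,Z_k$ be the blocks. The sums $j\sum_i\bigl|\log(|Z_i|^2/j)\bigr|$ and $\sum_i\bigl||Z_i|^2-j\bigr|$ have means $O(d/\sqrt j)$. With probability tending to one, both are $o(d)$, as is the squared length of the leftover coordinates. Concavity of the logarithm then gives (4.4).

For $y,y'\in\mathbb R^\ell$ and $|\rho|<1$, define the Mehler kernel

$$
M_\rho(y,y')=\exp\Bigl\{\ell J(\rho)+\frac{2\rho\langle y,y'\rangle-\rho^2(|y|^2+|y'|^2)}{2(1-\rho^2)}\Bigr\}.
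$$

It factorizes over blocks, and has mean one at independent standard normal vectors. Choose a finite grid in $[-t_1,t_1]$ such that every $t\in[-1,1]$ has a grid point $\rho$ with $\rho t\ge\rho^2$ and $J_1(t)\le J(\rho)+\delta/2$. If $|y|=|y'|$ and their cosine is $t$, then

$$
e^{\ell J_1(t)}\le e^{\delta d/2}\sum_\rho M_\rho(y,y'). \tag{4.7}
$$

For a grid point $\rho$, put $B_i=k^{-1}\sum_{i'\ne i}M_\rho(Z_i,Z_{i'})$. The average of $1+B_i$ over $i$ has mean at most two. With probability tending to one, it is at most $\log d$ for every grid point. Bounding the sum over permutations by the product of row sums, and using the arithmetic–geometric mean inequality, we obtain

$$
\sum_{\sigma\in\mathcal H(S)}M_\rho\bigl(Z_S,(\sigma Z)_S\bigr)\le\prod_{i\in S}kB_i\le k^{|S|}(\log d)^k=k^{|S|}e^{o(d)}. \tag{4.8}
$$

With (4.7), this proves (4.5).

For (4.6), apply (4.7) in dimension $d$. The coordinates fixed by $\sigma$ form a vector $y$ of dimension $m\le\alpha d+j$, with $|y|^2\le m+o(d)$. They contribute the factor

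$$
M_\rho(y,y)=\exp\{mJ(\rho)+\rho|y|^2/(1+\rho)\}\le\exp\{\alpha(J(t_1)+1)d+o(d)\}.
$$

Multiply by (4.8) and sum over the at most $2^k=e^{o(d)}$ sets $S$. □

## 5. Some future work

Our results locate the threshold only to within a factor $e^{o(d)}$. They therefore say nothing against the constant or polynomial gains that small groups can give. The lower bound also uses the symmetry of the trial density, and it does not cover nonlinear warping.

We have not determined whether the $2^d$ sign changes in a random basis satisfy the conclusion of Corollary 3.3. The present proof does not extend to them. For that group $t_\sigma$ has variance close to $3/d$ instead of $1/d$, so the analogue of Lemma 4.4 is false.

## Appendix: Proof of Theorem 3.1

**Constants and truncation.** We may assume that $\varepsilon<1$. Fix $\eta\in(0,1/20)$ and put $t_0=\min(1/4,R/20)$. Take $T$ and $c_1$ from Lemma 4.1 with $\tau=t_0/4$. Define $t_1\in(t_0,1)$, $\alpha$ and $\delta$ by

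$$
J(t_1)=C_0+2,\qquad\alpha=\frac{c_1}{4(C_0+3)},\qquad\delta=\frac{\alpha\varepsilon}8 .
$$

The convex set $K=T\cap\{p\ge e^{-h-d}\}$ satisfies the conditions of Lemma 2.1 for large $d$. Put

$$
p'=p_K1\{p\le e^{-h+\delta d}\},\qquad f=p'/p^O,\qquad L'=\frac1{k!}\sum_{\sigma\in\mathcal H_R}f(U^\top\sigma UX).
$$

Write $L$ for $L(X)$. Then $L'\le L$. By (F2), $\int(p-p')\le2\eta$ for large $d$. Since $(p-p')^{\mathcal G_R}/p^{\mathcal G_R}$ is invariant under $\mathcal G_R$, it has the same mean under $p$ as under $p^{\mathcal G_R}$. Hence

$$
\mathrm E(1-L'/L)\le2\eta. \tag{A.1}
$$

Let $r=|X|$, and let $Z$ be $UX/r$ multiplied by an independent $\chi_d$ variable. Then $Z$ is standard normal and independent of $X$, and $t_\sigma$ is the cosine between $X$ and $U^\top\sigma UX$.

Let $\Omega$ be the event that $r/\sqrt d$ and $|Z|/\sqrt d$ are within $d^{-1/4}$ of one, that $\psi(r)\ge1/d$, and that (4.4)–(4.6) hold. Radii below $2\sqrt d$ with $\psi<1/d$ have probability at most $2/\sqrt d$, so $P(\Omega)\to1$. On $\Omega$,

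$$
p^O(X)=\frac{\psi(r)}{\omega_dr^{d-1}}\ge(2\pi e)^{-d/2}e^{-o(d)},\qquad\sup_{|y|=r}f(y)\le e^{D+\delta d+o(d)}. \tag{A.2}
$$

We have $L'\le L_1+L_2+L_3$, where the three terms restrict the sum defining $L'$ to the permutations

1. with $|t_\sigma|\le t_0$;
2. with $|t_\sigma|>t_0$ and at most $\alpha k$ fixed blocks;
3. with more than $\alpha k$ fixed blocks.

**The conditional law of an orbit point.** Let $E_0$ be a coordinate subspace fixed pointwise by $\sigma$, possibly $\{0\}$, and let $E=U^\top E_0$. Given $X$ and $Z$, the law of $U$ is invariant under left multiplication by orthogonal maps that fix $Z$ and every point of $E_0$. These maps leave $E$ unchanged. Consequently, given $(X,Z,E)$, the component of $U^\top\sigma UX$ orthogonal to $E$ and $X$ has a uniform direction, while its length and the other components are determined.

Take $E_0=\{0\}$ first. Given $(X,Z)$, the mean of $f(U^\top\sigma UX)$ is $F(t_\sigma)$, where $F(t)$ is the average of $f$ over $\{y:|y|=r,\ \langle X,y\rangle=tr^2\}$. Since $p'\le p$,

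$$
\int F(t)\nu(t)\,dt\le1. \tag{A.3}
$$

The sphere defining $F(t)$ has area $\omega_{d-1}r^{d-2}(1-t^2)^{(d-2)/2}$. Let $v=X/r$. For $X$ satisfying the conditions in $\Omega$, Lemma 4.3 and the equality in (A.2) give

$$
F(t)\le Cd^3e^{dJ(t)}\int_{|\langle v,y\rangle|\ge|t|\sqrt d/4}p_K(y)\,dy. \tag{A.4}
$$

**The first term.** Condition on such an $X$, and integrate $F$ against the density in Lemma 4.4. On $|t|\le d^{-1/4}$ that density is at most $(1+o(1))\nu(t)$, so by (A.3) this range contributes at most $1+o(1)$.

On $d^{-1/4}<|t|\le t_0$ we have $e^{2j|t|}\le d^{1/8}$ for large $d$, and $e^{dJ(t)}\nu(t)\le C\sqrt d$. By (A.4) and (F1), this range contributes at most $Cd^4\exp(3d^{1/8}-d^{1/4}/4)$. Thus

$$
\mathrm E(L_11_\Omega)\le1+o(1). \tag{A.5}
$$

**The second term.** On $\Omega$,

$$
F(t)\le\exp\{dJ_1(t)-c_1d+o(d)\}\qquad\text{for }|t|>t_0 .
$$

For $|t|\le t_1$ this follows from (A.4) and Lemma 4.1. For $|t|>t_1$ it follows from (A.2) and the choice of $t_1$. Now use (4.6) and $k^k/k!\le e^k=e^{o(d)}$ to obtain

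$$
\mathrm E(L_21_\Omega)\le\exp\{[-c_1+\alpha(C_0+3)+\delta+o(1)]d\}\to0. \tag{A.6}
$$

**The third term.** Fix $S$ with $2\le|S|<(1-\alpha)k$, and put $\ell=j|S|$. Let $E_0$ be spanned by the coordinates outside $S$, so that its dimension $m=d-\ell$ is at least $\alpha d$. Let $\Omega_S$ be the event (4.1) for $E=U^\top E_0$. There are only $e^{o(d)}$ sets $S$, so Lemma 4.2 shows that all the events $\Omega_S$ hold with probability tending to one.

Let $\sigma\in\mathcal H(S)$, $t=t_{\sigma,S}$ and $r_S=|X-X_E|=r|Z_S|/|Z|$. Given $(X,Z,E)$, the point $U^\top\sigma UX$ is uniform on the sphere

$$
\mathcal S\bigl(X_E,\ r_St,\ r_S\sqrt{1-t^2}\bigr)
$$

of Lemma 4.3, with $v=(X-X_E)/r_S$. Suppose that $|t|\le t_1$. On $\Omega$, (4.4) shows that this sphere has area at least $(2\pi e)^{\ell/2}e^{-\ell J(t)-o(d)}$. By Lemma 4.3, the integral of $p_K$ over it is at most $Cd^2p_E(\theta X_E)$. Combining these bounds with (4.1) and (A.2), we find that on $\Omega\cap\Omega_S$,

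$$
\mathrm E\{f(U^\top\sigma UX)\mid X,Z,E\}\le\exp\{(m/d)D+\ell J_1(t)+2\delta d+o(d)\}.
$$

The same bound holds for $|t|>t_1$ by the second part of (A.2), because $D\le(m/d)D+\ell J(t_1)$.

Both $\Omega$ and $\Omega_S$ are determined by $(X,Z,E)$. Also, $\log k=(R+o(1))j$, so

$$
k^{|S|}/k!\le e^kk^{-(k-|S|)}=e^{-Rm+o(d)} .
$$

Summing over $\sigma\in\mathcal H(S)$ by means of (4.5) therefore gives

$$
\mathrm E\Bigl[1_{\Omega\cap\Omega_S}\frac1{k!}\sum_{\sigma\in\mathcal H(S)}f(U^\top\sigma UX)\Bigr]\le\exp\Bigl\{\frac md(D-Rd)+3\delta d+o(d)\Bigr\}.
$$

By (A.2), the identity permutation satisfies the same bound with $m=d$. No permutation moves exactly one block. Summing over $S$ and applying Markov's inequality, we conclude that with probability tending to one,

$$
L_3\le\exp\Bigl\{\max_{\alpha\le a\le1}a(D-Rd)+4\delta d\Bigr\}. \tag{A.7}
$$

**Conclusion.** Since $4\delta<\varepsilon/2$, (A.5)–(A.7) show that $\log L'\le(D-Rd)_++\varepsilon d/2$ with probability tending to one. By (A.1), $P(L>2L')\le4\eta$. As $\eta$ is arbitrary, part (a) follows.

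Under the condition of part (b), the right side of (A.7) is at most $e^{-\alpha\varepsilon d/2}$. Thus $L_2+L_3\to0$ in probability, and (A.5) gives $\mathrm E\min(L',2)\le1+o(1)$. Since

$$
\min(L,2)-\min(L',2)\le2(1-L'/L),
$$

we may use (A.1) and let $\eta\downarrow0$ to obtain $\limsup\mathrm E\min(L,2)\le1$.

Finally, let $Y\sim p^O$ be independent of $U$. Then $\mathrm EL(Y)=1$, and invariance gives $\mathrm E[L(Y)\min\{L(Y),2\}]=\mathrm E\min\{L(X),2\}$. For $x\ge0$ we have $\min\{(x-1)^2,1\}=x\min(x,2)-2x+1$. Hence

$$
\mathrm E\min\{(L(Y)-1)^2,1\}=\mathrm E\min\{L(X),2\}-1\to0 .
$$

It follows that $\mathrm E\|p^{\mathcal G_R}-p^O\|_1=2\,\mathrm E(1-L(Y))_+\to0$. □
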